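# Weak noise creates the cyclic order of percepts in a Heaviside competitive network with synaptic depression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutually inhibitory networks with synaptic depression have been proposed to explain why perception of a tristable image tends to move on to the interpretation seen least recently. We ask how such a network reads this memory, using Kilpatrick's model with Heaviside firing rates, depression strength $\beta$ and recovery time $\tau$. Without noise, we prove an exclusion principle. If $N$ populations share an input $I>0$, $\tau\ge1+\beta$, and $(1+\beta)I$ is not an integer, then exactly $\min(N,\lceil(1+\beta)I\rceil)$ populations survive. In particular, the deterministic three-percept cycle reported for this model cannot persist. We then add white noise of intensity $\varepsilon$ to the depression variables and follow any fixed number of switches as $\tau\to\infty$ and $\varepsilon\to0$, with $1/(1+\beta)<I<1$. For equal inputs, noise that is not exponentially small in $\tau$ produces a cycle through all $N$ percepts. For three percepts with nearly equal inputs, we compute the limiting probability of a switch back exactly. It shows that the order of percepts responds to input differences of order $\varepsilon/\tau^2$, which is quadratic in the noise amplitude.

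**Key words.** perceptual tristability, short term depression, competitive exclusion, noise-induced order, degenerate diffusion

## 1. Introduction

Some ambiguous images admit three interpretations, and an observer sees each of them for a few seconds at a time. Unlike bistable rivalry [3], every switch then involves a choice. Perception may return to the preceding interpretation, a *switch back*, or move to the third one, a *switch forward*. In experiments, forward switches are more frequent than chance, so some slow process must retain the recent history [13].

Models of rivalry usually combine mutual inhibition with slow adaptation and noise [11, 16]. For tristable plaids, Huguet, Rinzel and Hupé used experiments and simulations to argue that noise sets the time of a switch, while adaptation selects the next percept [9]; see also [12]. Depression and noise can also generate sequences of stored patterns [1]. For deterministic three-cell circuits, Rubin and Terman described the order of activation through a race to threshold between the two silent cells [15].

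Kilpatrick [10] proposed a particularly simple network, with Heaviside firing rates and depressing inhibitory synapses. He reported that it visits three percepts in a fixed cycle when there is no noise, and that noise erodes this order. There is a puzzle here. Depression acts on a population's *outgoing* synapses, so the recovery of a silent population has no effect on its own input. All silent populations receive almost the same inhibition, however long they have rested. How does the network find the one that has rested longest?

We show that, in these equations, it does so by means of the noise. First, we count the populations that survive in the noise-free network. Such counts are known for competitive networks that settle to equilibrium [7], but ours also covers solutions that keep switching. For the parameters of [10] the count is two. Next, in the limit of slow depression and weak noise, we show that each switch is decided by a brief race, during which the fluctuating inhibition turns the silent populations on and off. For equal inputs, the most recovered population wins unless the noise is exponentially small. Finally, for three percepts, we solve the race exactly and find how the probability of a switch back depends on small differences between inputs.

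The race is a coupled version of the stochastic bifurcation equation studied by Bass and Burdzy [2], in which one variable changes speed whenever it crosses a Brownian path. Our solution uses the idea of reducing a planar diffusion problem to a boundary value problem for a Laplace transform. That method has given escape probabilities for reflected Brownian motion [5] and invariant measures for degenerate reflected diffusions [6]. Those results do not cover the discontinuous drifts that arise here.

## 2. Materials and Methods

### 2.1. Competitive network with noisy depression

We consider $N\ge2$ populations with firing rates $u_j\in[0,1]$, synaptic resources $q_j$ and inputs $I_j>0$:

$$
\dot u_j=-u_j+H\Big(I_j-\sum_{k\ne j}q_ku_k\Big),\qquad
\tau\,\mathrm dq_j=(1-q_j-\beta u_jq_j)\,\mathrm dt+\sqrt\varepsilon\,\mathrm dW_j. \tag{1}
$$

Here $\beta>0$, the $W_j$ are independent Brownian motions, and $H(x)$ is $1$ for $x\ge0$ and $0$ otherwise. For $N=3$ and equal inputs, this is the tristable network of [10, §3.5]. We write

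$$
v_j=q_ju_j,\qquad g_j=I_j-\sum_{k\ne j}v_k,\qquad h_j=H(g_j),\qquad q_*=\frac1{1+\beta},\qquad \sigma=\frac{\sqrt\varepsilon}{\tau}.
$$

We call $v_j$ the *output* and $g_j$ the *net input*. Population $j$ is *on* if $h_j=1$, and *dominant* if it has the largest firing rate. When $\varepsilon=0$, initial values are taken in the invariant range $q_j\in[q_*,1]$.

### 2.2. Solutions of the discontinuous equations

A solution has absolutely continuous $u_j$ satisfying (1) at almost every time. Our results hold for every solution, so we do not need uniqueness. We do not allow $H(0)$ to take intermediate values, which would add states pinned at threshold.

Solutions exist from every initial state. For $\varepsilon=0$ this follows from an energy argument of Hopfield's type [8]. Let $v_j^0(t)$ and $v_j^1(t)$ be the analytic outputs obtained by freezing $h_j$ at $0$ or $1$. Then $e_j=v_j^1-v_j^0>0$ for small $t>0$. For $h\in\{0,1\}^N$ put

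$$
E(h)=\sum_{j<k}e_je_kh_jh_k-\sum_je_jh_j\Big(I_j-\sum_{k\ne j}v_k^0\Big).
$$

These finitely many analytic functions are totally ordered for small $t>0$. Raising $h_j$ from $0$ to $1$ changes $E$ by $-e_jg_j$. A minimizer with as many ones as possible therefore has $h_j=H(g_j)$ for small $t>0$. This gives a local solution, and boundedness gives a global one.

For $\varepsilon>0$, take a limit in law of networks with increasingly steep sigmoids. The limit satisfies (1) wherever $g_j\neq0$. Where $g_j=0$, its quadratic variation has rate $\sigma^2\sum_{k\ne j}u_k^2>0$. By the occupation times formula, this set of times is null. We use such standard facts of stochastic calculus from [14].

### 2.3. Slow depression and weak noise

For the noisy network we fix $N$ and $\beta$ and take a sequence of parameters with

$$
\tau\to\infty,\qquad 0<\varepsilon\to0,\qquad I_j\to I\in(q_*,1)\quad\text{for all }j. \tag{2}
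$$

No relation between the rates is assumed unless stated. For random quantities, $o(1)$ means convergence in probability, uniformly on the time interval in question.

A switch begins when a suppressed population reaches threshold. Label the dominant population $1$ and call the others *challengers*. An *escape state* is a sequence of states in which

$$
1-u_1=o(1/\tau),\qquad u_j=o(1/\tau),\qquad q_j\to\bar q_j\in(I,1]\qquad(j\ge2), \tag{3}
$$

the $\bar q_j$ are distinct, and $\max_{j\ge2}g_j=0$. It follows that $q_1\to\bar q_1:=I$. Passing to a subsequence if necessary, we define the *handicap* of challenger $j$ as

$$
\delta_j=\lim\,(-g_j/\sigma^2)\in[0,\infty].
$$

## 3. Results

We treat the noise-free network first. We then solve an idealized race, prove that it governs switching in the noisy network, and read off the order of percepts.

### 3.1. Competitive exclusion in the deterministic network

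We start with a result that requires no asymptotic limit.

**Theorem 1.** *Let $\varepsilon=0$, $\tau\ge1+\beta$, and let $K$ be an integer with $1\le K<N$. Assume that either*

*(a) all inputs equal $I$, and $K-1<(1+\beta)I<K$; or*

*(b) $K-1<(1+\beta)I_j<K\tau/(\tau+\beta)$ for every $j$.*

*Then every solution has exactly $K$ populations with $\liminf_{t\to\infty}u_j(t)>0$. For all the others, $u_j(t)\to0$.*

In the proof, a subscript $(k)$ denotes the $k$th largest value. These ranked functions are Lipschitz. At almost every time, each has the same derivative as any coordinate that attains it.

**At most $K$ populations stay on together.** Suppose at least $K+1$ populations are on, and let $j$ be one of them. Then $\sum_{k\ne j}h_k\ge K$ and $\sum_{k\ne j}v_k\le I_j$. We claim that $\dot g_j\le-c_0$ for a constant $c_0>0$. The outputs obey

$$
\dot v_k=q_kh_k-v_k+u_k\dot q_k. \tag{4}
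$$

Since $\tau\dot q_k\ge-\beta v_k$, we have $\dot v_k\ge q_*h_k-(1+\beta/\tau)v_k$. In case (b), summing over $k\neq j$ gives

$$
-\dot g_j\ge Kq_*-(1+\beta/\tau)I_j>0 .
$$

In case (a), let $b$ be the smallest output among the populations that are on, and put $\alpha=\beta b/(\tau q_*)$. If $k$ is off, then $v_k\le b$ because the inputs are equal. Thus $u_k\le b/q_*$ and $\dot v_k\ge-(1+\alpha)v_k$. If $k$ is on, we use

$$
\tau\dot q_k=-(1+\beta)(q_k-q_*)+\beta q_k(1-u_k).
$$

Together with $\tau\ge1+\beta$, $v_k\ge b$ and $u_k\le v_k/q_*$, this yields

$$
\dot v_k\ge q_*-v_k+\frac{\beta b}\tau(1-u_k)\ge(1+\alpha)(q_*-v_k).
$$

Summing gives $-\dot g_j\ge Kq_*-I>0$, which proves the claim.

Consequently $g_{(K+1)}$ decreases at rate at least $c_0$ almost everywhere that it is nonnegative. After a finite time it is nonpositive. It can vanish only on a null set, since a Lipschitz function has zero derivative almost everywhere on a level set. So $g_{(K+1)}<0$ at almost every large time.

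**All but $K$ outputs vanish.** The numbers $I_j+v_j$ are ranked in the same order as the $g_j$. Let $\Phi$ be the sum of the $N-K$ smallest of them. At almost every large time, these belong to populations that are off. For such a population, (4) and $(1-q_k)/q_k\le\beta$ give $\dot v_k\le-(1-\beta/\tau)v_k$. Any $N-K$ populations include one whose output is at least $v_{(K+1)}$, so

$$
\dot\Phi\le-(1-\beta/\tau)\,v_{(K+1)}.
$$

Hence $v_{(K+1)}$ is integrable in time. Being Lipschitz, it tends to zero.

**At least $K$ outputs persist.** Since $q_k\ge v_k$, we have $\tau\dot q_k\le1-(1+\beta)v_k$. The integral of an output over any interval of length $L$ is therefore at most $q_*(L+\tau)$. Fix $L$ so large that

$$
L\min_jI_j>(K-1)q_*(L+\tau). \tag{5}
$$

Suppose $v_{(K)}(t)\le\eta$ at some $t\ge L$. Then $N-K+1$ populations have $u_j(t)\le\eta/q_*$. By (1), for each of them, both $u_j$ on $[t-L,t]$ and the time spent on during that interval are at most $e^L\eta/q_*$. Choose one such $j$. Whenever it is off, the total output exceeds $I_j$. Therefore

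$$
I_jL-O(\eta)\le\int_{t-L}^t\sum_kv_k\le(K-1)q_*(L+\tau)+O(\eta).
$$

For small $\eta$ this contradicts (5). Thus $v_{(K)}$ is bounded away from zero for $t\ge L$, while $v_{(K+1)}\to0$. By continuity, the set of populations with the $K$ largest outputs is eventually constant. This proves Theorem 1. ∎

The simulations in [10] use $N=3$, $\beta=1$, $\tau=50$, and $I=0.6$ or $0.7$. In both cases $K=2$, so every solution of the noise-free equations loses one percept permanently.

### 3.2. The race between suppressed populations

With noise, the inhibition from the dominant population crosses threshold many times. We will show in §3.3 that, on the scale $\sigma^2$ in both time and net input, the challengers obey

$$
G_j(s)=B_s-\delta_j-\sum_{k\ne j}\bar q_kA_k(s),\qquad A_j(s)=\int_0^sH(G_j(s'))\,\mathrm ds'. \tag{6}
$$

The indices run over the challengers, and $B$ is a Brownian motion in a filtration to which the $A_j$ are adapted. The distinct positive numbers $\bar q_j$ act as speeds, since they determine how fast a challenger builds up inhibition of the others. We say that $j$ *wins* if $\delta_j<\infty$ and $G_j-G_k\to\infty$ for every $k\ne j$. The condition on $k$ is automatic when $\delta_k=\infty$.

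**Lemma 2.** *(i) Suppose $j$ has the largest speed among the challengers with finite handicap. If $G_j\ge G_k$ for all $k$ at some stopping time, then $j$ wins almost surely.*

*(ii) Almost surely, if $j$ wins, then $G_j$ vanishes at arbitrarily large times.*

*Proof.* (i) If $G_j<0$, all challengers are off and their differences stay constant until $G_j$ reaches zero. So we may restart time with $G_j\ge0$. Choose $\eta>0$ with $(1-\eta)\bar q_j>\bar q_k$ for the other challengers $k$ of finite handicap.

By scaling, the event that $B>s\sum_k\bar q_k$ throughout $[\eta s,s]$ has probability bounded below as $s\downarrow0$. By Blumenthal's zero–one law, it occurs for arbitrarily small $s$. For such $s$ we have $A_j(s)\ge(1-\eta)s$, so $j$ is strictly ahead.

From then on $j$ is on whenever $k$ is, and $G_j-G_k$ grows at rate at least $(\bar q_j-\bar q_k)H(G_j)$. Finally, $A_j\to\infty$. Otherwise all the $A_k$ would be bounded, although $B$ spends infinite time above every level.

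(ii) If $G_j$ is eventually negative, all challengers are eventually off. If it is eventually positive, then $G_k\le B_s-\bar q_js+O(1)\to-\infty$ for $k\neq j$. In either case $G_j-B$ is eventually constant, which contradicts the recurrence of $B$. ∎

With two challengers, the only remaining case is a slower population with a head start.

**Theorem 3.** *Consider two challengers $j,k$ with $\delta_j=0$, $\delta_k=\delta\in[0,\infty]$, and $r=\bar q_k/\bar q_j>1$. Almost surely one of them wins, and*

$$
\mathbb P(j\text{ wins})=\Psi_r(\bar q_j\delta).
$$

*The function $\Psi_r$ is continuous and increases strictly from $\Psi_r(0)=0$ to $\Psi_r(\infty)=1$. It is determined by*

$$
\int_0^\infty e^{-\omega^2D/2}\,\mathrm d\Psi_r(D)=\exp\left[-\frac1\pi\int_0^\infty\log\left(\frac{\cosh\pi y+\cosh\pi\omega}{\cosh\pi y+1}\right)\nu(y)\,\mathrm dy\right],\qquad\omega>0, \tag{7}
$$

*where*

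$$
\nu(y)=\frac1{1+y^2}\left(1-\frac1{\sqrt{r+(r-1)y^2}}\right).
$$

The case $\delta=0$ is Lemma 2, and $\delta=\infty$ is immediate. For $0<\delta<\infty$ we construct a harmonic function of the race and check its boundary values.

**Reduction to a ruin problem.** Put $\rho=r-1$, $Y(s)=\bar q_jG_j(s/\bar q_j^2)$, $Z(s)=\bar q_jG_k(s/\bar q_j^2)$ and $D=Y-Z$. With a new Brownian motion $B$,

$$
\mathrm dY=\mathrm dB-rH(Z)\,\mathrm ds,\qquad \mathrm dZ=\mathrm dB-H(Y)\,\mathrm ds,\qquad Y(0)=0,\quad D(0)=\bar q_j\delta. \tag{8}
$$

While it is positive, the lead $D$ is constant for $Y<0$, grows at rate $1$ for $Z<0\le Y$, and shrinks at rate $\rho$ for $Z\ge0$. If it reaches zero, $k$ wins by Lemma 2.

If it never does, then $D\to\infty$ almost surely. To see this, start from any state with $0<D\le M$ and wait until $Y\ge0$. With a positive probability depending only on $M$ and $\rho$, the subsequent increment of $B$ exceeds $M+s$ for all $1\le s\le1+(M+1)/\rho$. This forces $D$ to zero. Lévy's zero–one law now gives the assertion.

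We therefore seek a function $Q$ on $D>0$ that is independent of $Y$ for $Y\le0$ and satisfies

$$
\tfrac12Q_{YY}+Q_D=0\quad(0<Y<D),\qquad \tfrac12Q_{ZZ}-Q_Z-\rho Q_D=0\quad(Z>0). \tag{9}
$$

The first equation is in coordinates $(Y,D)$ and the second in coordinates $(Z,D)$.

**A difference equation.** Let $x_0=\sqrt{r/\rho}>1$. On the plane cut along the real rays $|x|\ge x_0$, define

$$
S(x)=\sqrt{r-\rho x^2},\quad \operatorname{Re}S>0,\qquad w(x)=\frac{S(x)+x}{1+x}.
$$

The singularity at $x=-1$ is removable, and $w(x)w(-x)=r$. For real $y$, the argument of $w(iy)$ is $-\theta(y)$, where

$$
\theta(y)=\arctan y-\arctan\frac y{\sqrt{r+\rho y^2}},\qquad\theta'=\nu .
$$

For $|\operatorname{Re}\kappa|<1$ we have $\cos\pi\kappa\notin(-\infty,-1]$. Using the principal logarithm, set

$$
R(\kappa)=\exp\left[-\frac1\pi\int_0^\infty\log\left(\frac{\cosh\pi y+\cos\pi\kappa}{\cosh\pi y+1}\right)\nu(y)\,\mathrm dy\right].
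$$

This function is analytic, even, and real on the real axis, with $R(0)=1$. The right side of (7) is $R(i\omega)$.

Write $\kappa=\xi+ic$. Factoring a sum of hyperbolic cosines and using $|\cosh z|\ge|\sinh\operatorname{Re}z|$ gives

$$
|\cosh\pi y-\cosh\pi c|\le|\cosh\pi y+\cos\pi\kappa|\le\cosh\pi y+\cosh\pi c. \tag{10}
$$

The logarithms are therefore uniformly integrable for bounded $\kappa$, and $R$ is continuous up to the edges of the strip. As $\xi\uparrow1$ with $c>0$, the imaginary part of the logarithm tends to $-\pi$ for $y<c$ and to $0$ for $y>c$. Hence $R(1+ic)$ has argument $\theta(c)$. Since $R(-1+ic)$ is its conjugate,

$$
\frac{R(x+1)}{w(-x)}=\frac{R(x-1)}{w(x)}=:F(x) \tag{11}
$$

for imaginary $x$. By Morera's theorem, (11) continues $R$ analytically to the plane cut along the real rays $|\kappa|\ge1+x_0$.

We also need growth estimates. For $\operatorname{Im}x=c\ge1$, we have $S+i\sqrt\rho\,x=r/(S-i\sqrt\rho\,x)$, and the denominator has real part at least $\sqrt\rho\,c$. It follows that

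$$
\operatorname{Re}S\ge\sqrt\rho\,c,\qquad w(-x)=1+i\sqrt\rho+O(1/c),\qquad\left|\frac{w(-x)}{w(x)}\right|=\frac{|w(-x)|^2}r\le e^{C/c}. \tag{12}
$$

In particular $1/w(x)$ is bounded there. Also, for $c\ge1$,

$$
\frac{|\cosh\pi y-\cosh\pi c|}{\cosh\pi y+1}\ge\tfrac18\,e^{\pi(c-y)^+}\big(1-e^{-\pi|y-c|}\big).
$$

Since $\nu$ is positive, bounded and integrable, (10) gives $|R(\xi+ic)|\le Ce^{-ac}$ for $|\xi|\le1$, with $a=\theta(1)>0$. Iterating (11) and using symmetry, we obtain

$$
|R(\xi+ic)|\le C\exp(-ac+C|\xi|/c),\qquad c\ge1,\quad\xi\in\mathbb R. \tag{13}
$$

For each fixed $c\in(0,1)$, the same iteration gives at most exponential growth in $\xi$.

**The harmonic function.** Let $\Gamma$ be the line $\operatorname{Im}\kappa=c>0$, oriented from right to left. For $Y\le D$ define

$$
Q=\frac1{\pi i}\int_\Gamma\frac{R(\kappa)}\kappa\cosh(\kappa Y^+)\,e^{-\kappa^2D/2}\,\mathrm d\kappa,\qquad Y^+=\max(Y,0). \tag{14}
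$$

The Gaussian factor makes this integral independent of $c$ and permits differentiation. It solves the first equation in (9), and $Q_Y=0$ for $Y\le0$.

For $0\le Y\le D$, write $Y=Z+D$ and split the hyperbolic cosine into two exponentials. Substitute $\kappa=x+1$ in the term containing $e^{\kappa Y}$, and $\kappa=x-1$ in the other. By (11),

$$
Q=\frac1{\pi i}\int_\Gamma\frac{F(x)}{x^2-1}\,e^{Z+(1-x^2)D/2}\,\big[x\cosh xZ-S(x)\sinh xZ\big]\,\mathrm dx. \tag{15}
$$

For $Z\ge0$, define $Q$ by (15) with the bracket replaced by $xe^{-S(x)Z}$. The two brackets have the same value and derivative at $Z=0$. The second equation in (9) holds because

$$
\tfrac12(1-S)^2-(1-S)=\tfrac12\rho(1-x^2).
$$

Thus $Q$ has a locally Lipschitz gradient, and the generator of (8) annihilates it off the lines $Y=0$ and $Z=0$. The process spends zero time on those lines. By Itô's formula, $Q$ evaluated along (8) is a local martingale while $D>0$.

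**Boundary values.** For small $D$ take $c=D^{-1/2}$. In (14) we have $|\cosh\kappa Y^+|\le e^{|\xi|D}$. In the formula for $Z\ge0$, (12) gives $|e^{(1-S)Z}|\le1$, and $|x/(x^2-1)|\le1/c$. In both regions, (13) yields

$$
|Q|\le Ce^{-ac}\int_{\mathbb R}e^{C|\xi|/c-\xi^2/(2c^2)}\,\frac{\mathrm d\xi}c\le C'e^{-a/\sqrt D}.
$$

So $Q\to0$ uniformly as $D\to0$. A fixed $c\ge\max(1,\rho^{-1/2})$ shows that $Q$ is bounded when $D$ ranges over a compact subset of $(0,\infty)$.

For large $D$ and $Y\le D$, choose $\xi_0\in(2,1+x_0)$ and $c>0$ with $c^2<\xi_0^2-2\xi_0$. In (14), lower the part $|\xi|\le\xi_0$ of $\Gamma$ to the real axis, passing above the origin. The integrand is odd, so this segment contributes only its half residue, which gives $1$. On the remaining vertical and horizontal pieces, $|\xi|\ge\xi_0$ and

$$
|\cosh(\kappa Y^+)e^{-\kappa^2D/2}|\le e^{(2|\xi|-\xi^2+c^2)D/2}.
$$

The exponent is negative. Hence $Q\to1$ as $D\to\infty$, uniformly for $Y\le D$.

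When $D$ first rises to a level $M$, we have $Z\le0$, because $D$ decreases while $Z>0$. Stop the martingale when $D$ leaves $(\eta,M)$, and let $\eta\to0$ and then $M\to\infty$. This shows that $Q$ is the probability that $D$ never vanishes. In particular, $j$ wins with probability $\Psi_r(\bar q_j\delta)$, where

$$
\Psi_r(D)=\frac1{\pi i}\int_\Gamma\frac{R(\kappa)}\kappa e^{-\kappa^2D/2}\,\mathrm d\kappa. \tag{16}
$$

**Monotonicity and the transform.** While $D>0$, at least one of $Y>0$ and $Z<0$ holds. One equation in (8) then has a known drift, and its solution determines the other. Thus (8) can be solved step by step for any Brownian path until $D$ vanishes.

Given $D_1<D_2$ and $0<\eta<D_2-D_1$, use the same path for the starting points $(Y,Z)=(-\eta,-\eta-D_1)$ and $(Y',Z')=(0,-D_2)$. Both $Y'-Y$ and $Z-Z'$ start positive and are nondecreasing. The second lead therefore always exceeds the first, so $\Psi_r(D_1)\le\Psi_r(D_2)$. Since (16) is analytic and nonconstant, it is strictly increasing.

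Finally, bend $\Gamma$ to the contour $\Gamma'$ given by $c=1+|\xi|/2$. On it $\operatorname{Re}\kappa^2\ge-4/3$, and by (13) the function $R$ is bounded on and above it. For $\omega>2$, Fubini's theorem and the residue at $i\omega$ give

$$
\frac{\omega^2}2\int_0^\infty e^{-\omega^2D/2}\Psi_r(D)\,\mathrm dD=\frac1{\pi i}\int_{\Gamma'}\frac{R(\kappa)}\kappa\frac{\omega^2}{\omega^2+\kappa^2}\,\mathrm d\kappa=R(i\omega).
$$

By analyticity this holds for all $\omega>0$. Integration by parts gives (7) and proves Theorem 3. ∎

Expanding (7) at $\omega=0$ shows that $\Psi_r$ has mean $\pi\int_0^\infty\nu(y)(1+\cosh\pi y)^{-1}\mathrm dy$, which is asymptotic to $(r-1)/2$ as $r\downarrow1$. A small advantage in recovery thus offsets a proportionally small handicap. In the formal limit $r=\infty$, the leader loses as soon as $Z$ reaches zero. That is Doob's problem of a reflected Brownian motion below a straight line, whose answer is Kolmogorov's series $\sum_{n\in\mathbb Z}(-1)^ne^{-2n^2D}$ [4].

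### 3.3. Switching with slow depression and weak noise

We now return to the network and show that the winner of the race takes over.

**Theorem 4.** *In the limit (2), start from an escape state. Suppose that in every solution of (6) challenger $j$ wins with probability $p_j$, and that $\sum_jp_j=1$. Then, with probability $p_j+o(1)$, population $j$ is the next to become dominant, and the next escape occurs at time $\tau(T+o(1))$, where*

$$
T=\frac1{1+\beta}\log\frac{\bar q_j-q_*}{I-q_*}. \tag{17}
$$

*The network is then in an escape state with $j$ dominant. Its challengers have limiting resources*

$$
\bar q_k'=1-(1-\bar q_k)e^{-T},\qquad k\ne j, \tag{18}
$$

*and their outputs satisfy*

$$
v_1=e^{-\tau(T+o(1))},\qquad v_k=o(v_1)\quad(k\ne1,j). \tag{19}
$$

**Net inputs of the challengers.** This step uses only (3). Fix a finite time horizon $L$. On $[0,L]$ every $q_k$ equals $\bar q_k+o(1)$. As long as population $1$ is on, solving for the firing rates gives

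$$
g_j(t)=g_j(0)+X_j(t)-\sum_{k\ne1,j}q_k(t)\int_0^te^{t'-t}h_k(t')\,\mathrm dt', \tag{20}
$$

where $-X_j$ is the increment of $q_1u_1+\sum_{k\ne1,j}q_ku_k(0)e^{-t}$. Put $m=(1+\beta)I-1>0$. By (1) and (3),

$$
\mathrm dX_j=-\sigma\,\mathrm dW_1+\frac{m+o(1)}\tau\,\mathrm dt+\mathrm d\mathcal M_j, \tag{21}
$$

where $\mathcal M_j$ is a martingale whose quadratic variation has rate at most $\sigma^2/\tau^2$.

Set $t=\sigma^2s$, $G_j=g_j/\sigma^2$ and $B_s=-W_1(\sigma^2s)/\sigma$, and define $A_j$ as in (6). By the exponential martingale inequality, the probability that $|\mathcal M_j|/\sigma^2$ ever exceeds $\tau^{-1/2}+ms/(4\tau)$ is at most $2e^{-m\sqrt\tau/2}$. With probability tending to one, we therefore have

$$
\frac{ms}{2\tau}-\tau^{-1/2}\le\frac{X_j}{\sigma^2}-B_s\le\frac{2ms}\tau+\tau^{-1/2} \tag{22}
$$

throughout the interval considered.

**Convergence to the race.** On bounded intervals of $s$, population $1$ stays on with probability tending to one. The $A_j$ are $1$-Lipschitz, so the laws of $(B,A)$ are tight. In any limit, $B$ is a Brownian motion in the joint filtration, and (20) and (22) give the first equation of (6). Each finite $G_j$ is a Brownian motion plus a Lipschitz process, so it spends zero time at zero. The second equation of (6) therefore passes to the limit as well.

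Fix a challenger $j$ and numbers $M,\eta>0$. By Lemma 2(ii), if $j$ wins then at some time $|G_j|<1$ and $G_k<-M$ for all other challengers $k$. This is an open condition on paths. Along any convergent subsequence, there is therefore a finite $s_0$ such that the network reaches

$$
|G_j|\le1,\qquad G_k\le-M\quad(k\ne1,j) \tag{23}
$$

before $s_0$ with probability at least $p_j-\eta-o(1)$. At the first such time (3) still holds, because $s_0\sigma^2=o(1/\tau)$. We restart the clock and the representation (20) there.

**The winner keeps its lead.** Let $t_*=\log[\bar q_j/(\bar q_j-I)]$ and $L=t_*+1$. Let $\zeta$ be the first time that a net input other than $g_j$ vanishes. For $t\le\min(\zeta,L)$, equations (20), (22) and (23) give

$$
G_j\ge B_s+\frac{ms}{2\tau}-2,\qquad G_k\le1-M+B_s+\frac{2ms}\tau-Ie^{-L}A_j(s). \tag{24}
$$

There is an almost surely finite $\Lambda$, depending only on $B$, such that for all $s$

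$$
|B_s|\le\Lambda+s^{0.55},\qquad\int_0^s\mathbf 1\{B\ge2\}\ge s^{0.9}-\Lambda .
$$

The first bound follows from the law of the iterated logarithm. For the second, start at the first visit to $2$. By the arcsine law, the probability of spending less than $2^{0.95n}$ of the next $2^n$ time units above $2$ is summable in $n$, and the Borel–Cantelli lemma applies.

For $s\le2\tau^{5/2}$ we have $s/\tau\le2s^{0.6}$ and $A_j\ge s^{0.9}-\Lambda$. Hence

$$
G_k\le-M+C(1+\Lambda), \tag{25}
$$

with $C$ independent of $M$ and $\tau$. For $s\ge\tau^{5/2}$ we have $s/\tau\ge s^{0.6}$. So, with probability tending to one, (24) keeps $G_j$ positive at all these times. Then $A_j\ge s/2$ for $s\ge2\tau^{5/2}$, and (25) holds there too.

Choose $M$ so that $\mathbb P(C(1+\Lambda)\ge M)\le\eta$. Outside an event of probability $\eta+o(1)$, no other challenger reaches threshold up to time $\min(\zeta,L)$. We discard that event.

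**Completion of the switch.** Since $\tau\sigma\to0$, (20) and (21) now give $\tau g_j=mt+o(1)$. Therefore

$$
u_j=1-e^{-t}+o(1),\qquad g_1=I-\bar q_j(1-e^{-t})+o(1). \tag{26}
$$

It follows that $\zeta=t_*+o(1)$. At time $\zeta$ we have $\tau g_j=mt_*+o(1)$ and $v_1=q_1-o(1/\tau)$, while $g_k=-I+o(1)$ for the other challengers.

Those challengers stay off for a further fixed time, with outputs $o(1/\tau)$. Meanwhile

$$
v_1(t)\le q_1(t)\le q_1(\zeta)+\frac{t-\zeta+o(1)}\tau,
$$

so $j$ also stays on for a further fixed time. During this time (26) remains valid. Thus population $1$ turns off, and $u_1=e^{-(t-t_*)}+o(1)$. At some fixed $t_1>t_*$, population $j$ is the only one on, and all net inputs are bounded away from zero.

**The dominance period.** From $t_1$ until a net input next vanishes, $1-u_j$ and all the other firing rates decay exactly like $e^{-t}$. The equations for the $q_k$ are then linear. On intervals of length $O(\tau)$ their noise terms are $O(\sqrt{\varepsilon/\tau})$, so

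$$
q_j=q_*+(\bar q_j-q_*)e^{-(1+\beta)t/\tau}+o(1),\qquad q_k=1-(1-\bar q_k)e^{-t/\tau}+o(1)\quad(k\ne j).
$$

Hence $g_j=I(1-e^{-(t-t_*)})+o(1)$ stays positive. Also $g_1=I-q_ju_j+o(1)$, and every remaining net input is at most $g_1+o(1)$. The first zero therefore occurs at time $\tau(T+o(1))$, with $T$ as in (17). This gives (18). It also gives (19), because the ratios $u_k/u_1$ for $k\neq1,j$ are $o(1)$ at $t_1$ and constant afterwards. The values (18) are distinct and exceed $I$, so we have reached an escape state.

Since $\eta$ and the subsequence were arbitrary, this outcome has probability at least $p_j-o(1)$. The outcomes for different $j$ are disjoint and $\sum_jp_j=1$. This proves Theorem 4. ∎

Theorem 4 holds for every escape state and every solution. It can therefore be applied again, conditionally on the past, at each of any fixed number of successive escapes.

### 3.4. Ordering of percepts and information transfer

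The map (18) is increasing, and the population that has just lost dominance starts from the lowest value, $\bar q_1=I$. That population thus becomes the least recovered challenger, while the others keep their ranking. By (19), it also has the largest residual output. Since

$$
g_1-g_k=I_1-I_k+v_1-v_k, \tag{27}
$$

this residual gives it a head start. Recovery favors a switch forward, and residual activity favors a switch back.

**Symmetric inputs.** The noise level decides between these two effects, and the transition is sharp on the exponential scale.

**Theorem 5.** *Let $N\ge3$ and let all inputs be equal. In the limit (2), suppose $\tau^{-1}\log(1/\varepsilon)\to\lambda\in[0,\infty]$. After a dominance period of length $\tau(T+o(1))$ as in Theorem 4, the next percept is, with probability tending to one,*

- *the most recovered challenger, if $T>\lambda$;*
- *the preceding percept, if $T<\lambda$.*

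*In particular, let $\lambda=0$ and start from an escape state with zero handicaps. For any fixed number of switches, the network visits all $N$ percepts in cyclic order with probability tending to one.*

*Proof.* By (19) and (27), the preceding percept has handicap zero. Every other handicap is the limit of $e^{-\tau(T+o(1))}\tau^2/\varepsilon$. If $T>\lambda$, these limits are zero and Lemma 2(i) applies. If $T<\lambda$, they are infinite. Theorem 4 gives both assertions.

When $\lambda=0$, each switch selects the top of the recovery ranking and puts the previously dominant population at the bottom. This is a cycle through all $N$ populations. ∎

For example, take $\beta=1$, $I=0.6$ and $N\ge3$. Without noise only two percepts survive. With $\varepsilon=\tau^{-100}$, all $N$ appear in turn as $\tau\to\infty$.

**Asymmetric inputs.** Unequal inputs supply another head start, and Theorem 3 tells us exactly what it is worth.

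**Theorem 6.** *Let $N=3$. In the limit (2), suppose $\log(1/\varepsilon)=o(\tau)$ and*

$$
\frac{\tau^2}\varepsilon(I_j-I_k)\to\Delta_{jk}\in[-\infty,\infty]\qquad\text{for all }j,k.
$$

*Start from an escape state and consider any fixed switch after the first. Let $j$ be the percept that preceded the currently dominant one, and let $k$ be the third. Let $\bar q_j<\bar q_k$ be their resources, computed from the earlier percepts by (17) and (18). Conditionally on the past,*

$$
\mathbb P(\text{switch back to }j)=\Psi_{\bar q_k/\bar q_j}\big(\bar q_j\,\Delta_{jk}^+\big)+o(1). \tag{28}
$$

*Proof.* Lemma 2 and Theorem 3 cover every race with two challengers, so Theorem 4 applies at each switch. After the first switch, the residual outputs (19) are $o(\sigma^2)$. By (27), $(g_j-g_k)/\sigma^2\to\Delta_{jk}$. If $\Delta_{jk}\le0$, the faster challenger $k$ has zero handicap and wins. Otherwise Theorem 3 applies with $\delta=\Delta_{jk}$. ∎

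In this regime, switch backs carry information about the stimulus. Their limiting probability is zero for equal inputs. A switch back to $j$ has positive limiting probability exactly when $\Delta_{jk}>0$, so observing one reveals that $I_j>I_k$. A forward cycle tests three input differences that sum to zero. Therefore, unless all $\Delta_{jk}$ vanish, a switch back occurs within the first four switches with positive limiting probability.

The same sensitivity makes tristability fragile. Suppose one input falls short of both others by much more than $\varepsilon/\tau^2$. By (28), that percept has vanishing probability of being selected at any fixed switch after the first.

For comparison, consider one dominance period in the two-percept network, starting from a given state at time $t_1$. It ends when $q_ju_j$ falls to $I_k$. Changing $I_k$ by $b$ is equivalent to displacing $q_j$ by $-b/u_j$. We can build up this displacement during the first half of the period, when escape has probability $o(1)$, using an extra drift of size $O(|b|/\tau)$. By Girsanov's theorem, the relative entropy over a time $O(\tau)$ is $O(b^2\tau/\varepsilon)$. The law of the escape time thus changes by $o(1)$ in total variation whenever $b=o(\sqrt{\varepsilon/\tau})$. The order of three percepts responds on the much smaller scale $\varepsilon/\tau^2$.

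## 4. Discussion

The tendency of tristable perception to move forward suggests that a slow variable records recent percepts [9, 13]. In the network (1), synaptic depression does keep such a record, as proposed in [10]. However, a silent population can use its recovered synapses only after it starts to fire. Without noise, the network cannot maintain a cycle through more populations than Theorem 1 allows. Weak fluctuations let all the challengers fire briefly, and this exposes their differences in recovery.

Theorem 1 disagrees with the noise-free cycle simulated in [10]. For $I=0.6$, $\beta=1$ and $\tau=50$, equations (17) and (18) give $T=\log2$ on a three-percept cycle. The residual activity would then be of order $2^{-50}$, far below the change in a net input during a time step of $10^{-6}$. A discrete scheme would almost always turn both challengers on together. We suspect that this explains the simulated cycle, but we have not proved it.

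Our stochastic results concern a fixed number of switches in the limit (2). They do not describe the stationary sequence at fixed parameters. Nor do they cover noise strong enough to scramble the ranking of the $q_j$, where one expects the loss of order described in [10].

We have also relied on the sharp threshold. A sigmoid firing rate gives suppressed populations a small activity, which should provide another way to read their recovery. It would be interesting to determine how finite gain and noise together set the smallest input difference that the order of percepts can reveal.
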